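# How Many Moments Does Pessimism Need? A Cube-Root Law for Logarithmic Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample variance penalization implements pessimism with two empirical moments of the importance-weighted costs, and relies on clipping to control large weights. Logarithmic Smoothing (LS) uses all the moments and needs no clipping. We determine how many unclipped moments are needed to match LS. For selection among $m$ policies at a fixed confidence level, the best strategy based on $2L$ moments loses a factor $\Theta(1+\sqrt{\ln m/L^3})$ relative to the LS guarantee. Hence $\Theta(\ln^{1/3}m)$ moments are necessary and sufficient. We also find the order of this threshold jointly in $m$ and the failure probability $\delta$. For evaluation, sub-Gaussian estimation needs $\Theta(\ln(1/\delta)/\ln\ln(1/\delta))$ moments. The upper bounds are attained by a quadrature version of LS, which improves the empirical moment bounds of Sakhi et al. at every order and gives a tuning-free selection strategy. The lower bounds hold for arbitrary randomized functions of the moments.

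## 1 Introduction

In an offline contextual bandit, new policies must be assessed from interactions logged by an older one. Off-policy evaluation (OPE) estimates the risk of one policy, and off-policy selection (OPS) chooses among finitely many. Both usually start from inverse propensity scoring (IPS), whose terms can be heavy-tailed. Pessimistic methods therefore rank policies by high-probability bounds on their risk.

An early method of this kind penalizes the sample variance of clipped IPS [14, 19]. Sakhi, Aouali, Alquier and Chopin [17] extended it to a hierarchy of bounds using the first $2L$ empirical moments of any regularized IPS estimator. At $L=1$, the regularizer that minimizes their bound is clipping. At $L=\infty$, it is best not to regularize, and the bound becomes that of their LS estimator, which they interpret as a penalty on all sample moments. Later work removed the tuning parameter through betting [16], and showed that it can be optimized on the data at no cost [15].

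The two ends of the hierarchy raise a question: **how many moments does it take to replace clipping?** The question also concerns data summaries. Raw moments can be accumulated in one pass and merged across logs, before the sample size, the confidence level or a smoothing scale is fixed. We ask how many must be kept.

Let $k=\ln(m/\delta)$ and $t=\ln(1/\delta)$. We prove that the LS selection guarantee can be recovered, up to a constant factor, exactly when the number of moments reaches the order
$$
k^{1/3}+\frac{t}{\ln(e+t/k^{1/3})}. \tag{1}
$$
At fixed $\delta$, we also give the order of the loss for every smaller number of moments. Higher empirical moments have been used before for bounded observations [10, 20]. To our knowledge, neither the sufficiency nor the necessity of (1) was known.

Section 2 gives the setting. Section 3 introduces the estimator and treats OPE, and Section 4 treats OPS. Section 5 concludes. The appendices discuss limitations and related work, and contain all proofs.

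## 2 Setting and background

**Offline contextual bandit.** We observe $n$ i.i.d. triples $(x_i,a_i,c_i)$, with $a_i\sim\pi_0(\cdot|x_i)$ and costs $c_i\in[-1,0]$. The action set is finite, and $\pi_0$ covers the support of every target policy $\pi$. We work with the value $V(\pi)=-R(\pi)$, the negative of the risk. The IPS terms and their empirical moments are
$$
Y_i(\pi)=-\frac{\pi(a_i|x_i)}{\pi_0(a_i|x_i)}\,c_i\ge0,\qquad \hat M_\ell(\pi)=\frac1n\sum_{i=1}^nY_i(\pi)^\ell .
$$
Thus $\mathbb E[Y_i(\pi)]=V(\pi)$. We drop $\pi$ when it is fixed.

**Logarithmic Smoothing.** For $\lambda>0$, the LS estimator and its coverage functional [17] are
$$
\hat V^\lambda=\frac1{\lambda n}\sum_{i=1}^n\ln(1+\lambda Y_i),\qquad \mathcal S_\lambda=\mathbb E\Big[\frac{Y^2}{1+\lambda Y}\Big].
$$
The map $\lambda\mapsto\lambda\mathcal S_\lambda$ is nondecreasing, and $\mathcal S_\lambda\le\mathbb E[Y^2]$.

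**Empirical moment bounds.** A regularizer $h$ replaces $-Y_i$ by some $h_i\in[-Y_i,0]$. Let $\psi_\lambda(x)=(1-e^{-\lambda x})/\lambda$ and $\tau_L(y)=\sum_{\ell=1}^{2L}(-1)^{\ell-1}y^\ell/\ell$. The risk bound of order $L$ in [17] is
$$
U_L^{\lambda,h}=\psi_\lambda\Big(-\frac1{\lambda n}\sum_{i=1}^n\tau_L(\lambda|h_i|)+\frac{\ln(1/\delta)}{\lambda n}\Big).
$$
Since $\tau_L'(y)=(1-y^{2L})/(1+y)$, this bound is minimized by $|h_i|=\min(Y_i,1/\lambda)$ for every finite $L$. These particular bounds therefore always favor clipping, and we must allow other uses of the same moments.

**Procedures of order $L$.** An estimator or selection strategy has *order $L$* if it is a possibly randomized function of $\hat M_1(\pi),\dots,\hat M_{2L}(\pi)$ for the policies under consideration. It may depend on $n,m,\delta$ and on the parameter ($\sigma$ or $\varepsilon$ below) that defines the class of instances. It receives no other information.

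## 3 Pessimistic off-policy evaluation from moments

### 3.1 Quadrature smoothing

The measure $\frac1n\sum_iY_i\delta_{Y_i}$ has moments $\hat M_1,\dots,\hat M_{2L}$ of orders $0,\dots,2L-1$. By Gaussian quadrature [9], there is a unique measure $\sum_j\omega_j\delta_{\xi_j}$ with at most $L$ atoms and the same moments. Its nodes and weights are positive, and they can be computed from the moments by an eigenvalue problem of size at most $L$. Define
$$
\hat V_L^\lambda=\frac1\lambda\sum_j\frac{\omega_j}{\xi_j}\ln(1+\lambda\xi_j).
$$
This is LS applied to a weighted sample of at most $L$ points, which does not depend on $\lambda$. For example,
$$
\hat V_1^\lambda=\frac{\hat M_1^2}{\lambda\hat M_2}\ln\Big(1+\lambda\frac{\hat M_2}{\hat M_1}\Big).
$$
Let $\mathcal P_L$ be the set of polynomials $p$ of degree at most $2L$ with $p(0)=0$ and $p(y)\le\ln(1+y)$ for all $y\ge0$. The next statement is the classical extremal property of Gauss–Radau rules [9, 11], applied to LS.

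**Proposition 1 (Best polynomial minorant).** *For every sample and every $\lambda>0$,*
$$
\hat V_L^\lambda=\max_{p\in\mathcal P_L}\frac1{\lambda n}\sum_{i=1}^np(\lambda Y_i).
$$
*In particular, $\hat V_L^\lambda\le\hat V_{L+1}^\lambda\le\hat V^\lambda$, with equality when $L\ge n$.*

**Corollary 2 (Improved empirical moments risk bound).** *With probability at least $1-\delta$, simultaneously for all $\lambda>0$ and $L\ge1$,*
$$
R(\pi)\le\psi_\lambda\Big(-\hat V_L^\lambda(\pi)+\frac{\ln(1/\delta)}{\lambda n}\Big).
$$
*The bound remains valid when computed from the $|h_i|$ in place of the $Y_i$, and it is then at most $U_L^{\lambda,h}$.*

The new bound uses the same moments as $U_L^{\lambda,h}$. It also improves with $L$ for every $\lambda$, whereas the monotonicity result of [17] requires $\lambda$ to be small.

### 3.2 Concentration

We next show that a small $L$ already makes the bound tight.

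**Proposition 3 (Lower deviations).** *Let $\lambda>0$, $b\ge1$ and $\eta\in(0,1)$ satisfy*
$$
44\,n\lambda^2\mathcal S_\lambda\le b\,L^3\eta^{2/L}.
$$
*Then, with probability at least $1-2\eta$,*
$$
V-\hat V_L^\lambda\le8b\lambda\mathcal S_\lambda+\frac{b^2\ln(1/\eta)}{\lambda n}.
$$

For $b=1$, this is the deviation bound of LS up to the factor $8$. The cube has a simple source. A polynomial of degree $2L$ can follow the logarithm near zero, stay bounded on an interval of length of order $L^2$, and vanish at about $L/2$ further points. The expected number of terms $\lambda Y_i$ beyond that interval is $O(n\lambda^2\mathcal S_\lambda/L^2)$. They can all be cancelled once $L^3\gtrsim n\lambda^2\mathcal S_\lambda$.

LS is sub-Gaussian [17], while the empirical mean has polynomial tails in the worst case [4]. The following result locates the transition.

**Proposition 4 (Moments needed for sub-Gaussianity).** *Consider the instances with $\mathbb E[Y^2]\le\sigma^2$.*

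*(a) Suppose that $L^3(\delta/3)^{2/L}\ge44\ln(3/\delta)$, and let $\lambda=\sqrt{\ln(3/\delta)/(n\sigma^2)}$. With probability at least $1-\delta$,*
$$
|\hat V_L^\lambda-V|\le9\sigma\sqrt{\ln(3/\delta)/n}.
$$

*(b) Let $r\ge200L$ be an integer and let $n\ge\max(64r^4,r^2\sigma^2)$. For every estimator $\hat V$ of order $L$, there is an instance on which*
$$
\mathbb P\Big(|\hat V-V|>\frac{r\sigma}{24\sqrt n}\Big)\ge r^{-63L}.
$$

As $t=\ln(1/\delta)\to\infty$, the condition in (a) holds with $L=(1+o(1))\,t/\ln t$. Conversely, suppose that for large $n$ an estimator of order $L$ has error at most $A\sigma\sqrt{t/n}$ with probability $1-\delta$, for a constant $A$. Taking $r=\max(200L,\lceil24A\sqrt t\,\rceil)$ in (b) gives $63L\ln r\ge t$. Sub-Gaussian estimation therefore needs $\Theta(t/\ln t)$ moments.

## 4 Off-policy selection from moments

Let $\Pi=\{\pi_1,\dots,\pi_m\}$ with $m\ge2$, and let $\pi_*$ be a best policy in $\Pi$. The suboptimality of a choice $\hat\pi$ is $V(\pi_*)-V(\hat\pi)$. Throughout this section, $\delta\le1/20$, $t=\ln(1/\delta)$ and $k=\ln(m/\delta)$.

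We call an instance *$\varepsilon$-covered* if
$$
\lambda_\varepsilon\mathcal S_{\lambda_\varepsilon}(\pi_*)\le\varepsilon,\qquad\text{where }\lambda_\varepsilon=\frac{k}{n\varepsilon}.
$$
Every instance is $\varepsilon$-covered as soon as $\varepsilon>\inf_\lambda\max\{\lambda\mathcal S_\lambda(\pi_*),k/(\lambda n)\}$. By [17], LS selection has suboptimality at most $\lambda\mathcal S_\lambda(\pi_*)+2\ln(2m/\delta)/(\lambda n)$ with probability $1-\delta$. At $\lambda=\lambda_\varepsilon$ this is at most $4\varepsilon$. The smallest admissible $\varepsilon$ is thus, up to a constant, the optimally tuned LS guarantee.

### 4.1 A tuning-free strategy

We select
$$
\hat\pi_L\in\operatorname*{argmax}_{\pi\in\Pi}\ \sup_{\lambda>0}\Big\{\hat V_L^\lambda(\pi)-\frac{\ln(3m/\delta)}{\lambda n}\Big\}.
$$
This strategy has order $L$ and does not use $\varepsilon$.

**Proposition 5 (Suboptimality of quadrature smoothing).** *There is a universal constant $C$ such that, on every $\varepsilon$-covered instance, with probability at least $1-\delta$,*
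$$
V(\pi_*)-V(\hat\pi_L)\le C\varepsilon\max\Big\{1,\ \sqrt{k/L^3}\;\delta^{-4/L}\Big\}.
$$
*If $L^3\ge44k(3/\delta)^{2/L}$, the right side can be replaced by $11\varepsilon$.*

### 4.2 A lower bound for all strategies of order $L$

Proposition 1 gives optimality only among polynomial minorants. The next result makes no assumption on how the moments are used.

**Proposition 6 (Lower bound on the suboptimality).** *There are universal constants $c_0,C_0>0$ with the following property. Suppose that*
$$
1\le\rho\le c_0\sqrt{k/L^3}\;\delta^{-c_0/L},\qquad n\ge C_0k^2\rho^4,\qquad0<\varepsilon\le c_0/\rho .
$$
*For every strategy of order $L$, there is an $\varepsilon$-covered instance on which its suboptimality exceeds $\rho\varepsilon$ with probability greater than $\delta$.*

In the hard instances, the best policy earns its value through many small IPS terms. An inferior policy occasionally reaches the same total through a few larger terms. Ordinarily the second moment would reveal the difference. Both policies, however, also produce some very large terms of negligible total value. Small displacements of these terms make the first $2L$ empirical moments agree exactly.

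To summarize, let $\rho_L(m,\delta)$ be the infimum of the $\rho\ge1$ with the following property: for all $n$ and $\varepsilon$, some strategy of order $L$ has suboptimality at most $\rho\varepsilon$, with probability at least $1-\delta$, on every $\varepsilon$-covered instance.

**Corollary 7 (Cube-root law).** *For all $m\ge2$, $L\ge1$ and $\delta\le1/20$,*
$$
\max\Big\{1,\ c_0\sqrt{k/L^3}\,\delta^{-c_0/L}\Big\}\le\rho_L(m,\delta)\le C\max\Big\{1,\ \sqrt{k/L^3}\,\delta^{-4/L}\Big\}.
$$
*For fixed $\delta$, it follows that $\rho_L\asymp1+\sqrt{\ln m/L^3}$. For every fixed $A\ge11$, the least $L$ with $\rho_L(m,\delta)\le A$ has the order (1), uniformly in $m$ and $\delta$.*

At $L=1$, every strategy based on the means and variances of unclipped IPS loses a factor of order $\sqrt{\ln m}$, however it is tuned. The loss then falls as $L^{-3/2}$ and becomes constant at $L\asymp\ln^{1/3}m$. This threshold does not depend on the sample size or on the range of the importance weights.

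## 5 Conclusion

LS penalizes all sample moments, but its selection guarantee needs only about $\ln^{1/3}m$ of them, and its sub-Gaussian concentration needs about $\ln(1/\delta)/\ln\ln(1/\delta)$. One quadrature estimator attains both orders, and no function of the moments improves on either. Two questions remain: the sharp constants in these thresholds, and their analogues for non-integer moments.

## References

[1] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.

[2] P. Borwein and C. Ingalls. The Prouhet–Tarry–Escott problem revisited. *Enseign. Math.*, 1994.

[3] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[4] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

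[5] A. Cristi, M. Russo and J. Zhang. Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090, 2026.

[6] L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.

[7] G. Gabbianelli, G. Neu and M. Papini. Importance-weighted offline learning done right. *ALT*, 2024.

[8] E. Gan, J. Ding, K. S. Tai, V. Sharan and P. Bailis. Moment-based quantile sketches for efficient high cardinality aggregation queries. *VLDB*, 2018.

[9] G. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton, 2010.

[10] J. Honda and A. Takemura. Stochastic bandit based on empirical moments. *AISTATS*, 2012.

[11] S. Karlin and W. Studden. *Tchebycheff Systems*. Interscience, 1966.

[12] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

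[13] B. Light. Concentration inequalities using higher moments information. arXiv:2006.05130, 2020.

[14] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[15] J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

[16] J. J. Ryu, J. Kwon, B. Koppe and K.-S. Jun. Improved offline contextual bandits with second-order bounds: betting and freezing. *COLT*, 2025.

[17] O. Sakhi, I. Aouali, P. Alquier and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.

[18] D. Spielman and J. Woo. A note on preconditioning by low-stretch spanning trees. arXiv preprint, 2009.

[19] A. Swaminathan and T. Joachims. Batch learning from logged bandit feedback through counterfactual risk minimization. *JMLR*, 2015.

[20] J. J. Ryu and A. Bhatt. On confidence sequences for bounded random processes via universal gambling strategies. arXiv:2207.12382, 2024 version.

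## A Limitations

The lower bounds concern raw integer moments. If a good $\lambda$ is known before the data are summarized, one can store $\hat V^\lambda$ itself. The hard selection instances have very large action sets. The two sides of Corollary 7 have different constants in the exponent of $\delta$, although this does not affect the order (1). Constants have not been optimized, and we report no experiments.

## B Extended related work

**Pessimism and betting.** The LS guarantee refines that of implicit exploration [7]. Ryu et al. [16] obtain a parameter-free, variance-adaptive guarantee from the full sample. The validity of optimizing over $\lambda$, which we use in Corollary 2, is due to Ming et al. [15].

**Empirical moments.** The closest antecedents outside [17] concern bounded data. Honda and Takemura [10] build a bandit strategy from finitely many empirical moments using Tchebycheff systems, and approach the optimal asymptotic regret as their number grows. Proposition 1 rests on the same classical mechanism. Ryu and Bhatt [20] use explicit polynomial minorants of the logarithm to speed up betting confidence sequences. Moments also serve as mergeable sketches [8]. Our contribution is the matching upper and lower bounds of Propositions 3–6, with no bound on the range of the data. The works [5, 13] concern known population moments, and [4, 6] study sub-Gaussian estimation from the full sample.

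**Techniques.** Combining a Chebyshev polynomial with roots placed at outliers is a standard device in the analysis of conjugate gradients [1]. It yields a cube root under a trace bound in [18], and Lemma C.1 adapts this idea. Matching the moments of two priors is a standard route to lower bounds [3, 12]. Here the moments of two *samples* must agree, so multiplicities must be integers, as in the Prouhet–Tarry–Escott problem [2]. Both samples must also be sufficiently likely.

## C Useful lemmas

### C.1 A minorant adapted to the sample

**Lemma C.1.** *Let $b\ge1$, $D=\lceil L/2\rceil$ and $J=\lfloor L/2\rfloor$. Suppose that at most $J$ of the numbers $y_1,\dots,y_n\ge0$ exceed $bD^2$. Then some $p\in\mathcal P_L$ satisfies $p(y_i)\ge g(y_i)$ for all $i$, where*
$$
g(y)=\max\{y-4y^2,\ -b^2/2\}.
$$

*Proof.* Let $T_D$ be the Chebyshev polynomial of degree $D$, and set
$$
K(u)=\frac{1-T_D(1-2u/D^2)}{2u}.
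$$
This is a polynomial of degree $D-1$. For $u=D^2\sin^2\theta$ with $\theta\in[0,\pi/2]$, it equals $\sin^2(D\theta)/u$. Hence $0\le K(u)\le\min(1,1/u)$ on $[0,D^2]$. If $u\le1$, then $\sqrt u\le D\theta\le\pi/2$, so $K(u)\ge\sin^2(\sqrt u)/u\ge1-u/3$.

Define
$$
q(y)=K(y/b)\prod_{i:\,y_i>bD^2}(1-y/y_i),\qquad p(y)=(y-y^2/2)\,q(y)^2 .
$$
The degree of $p$ is at most $2(D+J)=2L$. On $[0,2]$, every linear factor lies in $[-1,1]$. Also $K(y/b)\in[0,1]$ there, because either $D=1$ and $K\equiv1$, or $D^2\ge2$. Thus $p(y)\le y-y^2/2\le\ln(1+y)$ on $[0,2]$. Since $p\le0$ on $[2,\infty)$, we have $p\in\mathcal P_L$.

If $y_i>bD^2$, then $p(y_i)=0\ge g(y_i)$. If $y\le bD^2$, then $0\le q(y)\le\min(1,b/y)$, so $p(y)\ge-\min(y^2,b^2)/2$. This gives $p(y)\ge-b^2/2$, and also $p(y)\ge y-4y^2$ when $y\ge1$. For $y\le1$,
$$
p(y)\ge y(1-y/2)(1-y/3)^2(1-y/D^2)^{2J}\ge y-\Big(\frac12+\frac23+\frac{2J}{D^2}\Big)y^2\ge y-4y^2.\qquad\square
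$$

### C.2 Two samples with the same moments

Let $G=4L$ and $o_j=(2j-1)^2$. Call $I\subseteq[G]$ *dense* if
$$
\sum_{j\in[G]\setminus I}\frac1{o_j}\le\frac1{8G}.
$$
Since $o_j\le4G^2$ for $j\le G$, a dense set has at least $G/2=2L$ elements. We use $o_j\ge j^2$ and $\sum_{j\ge1}j^{-3/2}<3$ repeatedly.

**Lemma C.2.** *Let $I$ be dense, and let $|s_j-o_j|\le\sqrt j/10$ for $j\in I$. Then the $s_j$ are distinct, and for every $j\in I$,*
$$
\prod_{i\in I\setminus\{j\}}\frac{s_i}{|s_i-s_j|}\le\frac3j .
$$

*Proof.* Differentiating $\cos(\pi\sqrt z/2)=\prod_{i\ge1}(1-z/o_i)$ at $z=o_j$ gives
$$
\prod_{i\ge1,\ i\ne j}|1-o_j/o_i|=\frac{\pi(2j-1)}4.
$$
A factor with $i>G$ is at most $e^{-o_j/o_i}$, and a factor with $i\in[G]\setminus I$ is at most $e^{o_j/o_i}$. Moreover, $\sum_{i>G}1/o_i\ge1/(4G+2)\ge1/(8G)$. By density, the factors with $i\notin I$ have product at most one. Therefore
$$
\prod_{i\in I\setminus\{j\}}\frac{o_i}{|o_i-o_j|}\le\frac4{\pi j}.
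$$

Now replace each $o_i$ by $s_i$. The numerator is multiplied by at most $\exp(\sum_ii^{-3/2}/10)\le e^{0.3}$. For the denominator,
$$
|o_i-o_j|=4|i-j|(i+j-1)\ge4|i-j|\max(i,j),
$$
so the relative change of this difference is at most $|i-j|^{-3/2}/20$. These relative changes sum to at most $0.3$, so the denominator is multiplied by at least $0.7$. Finally, $4e^{0.3}/(0.7\pi)<3$. $\square$

For integers $H\ge1$ and $r\ge200$, set
$$
M=Hr^2,\qquad B=1000r^2,\qquad z_j=Bo_j .
$$

**Lemma C.3 (Exchange).** *Let $I$ be dense, and let $n_j\ge\frac H{2B}j^{-7/2}$ be integers for $j\in I$. There are $v_0\in[r/2,2r]$ and $v_j\in[0.9z_j,1.1z_j]$, $j\in I$, such that*
$$
M\,r^{-\ell}+\sum_{j\in I}n_jz_j^\ell=Hv_0^\ell+\sum_{j\in I}n_jv_j^\ell,\qquad\ell=1,\dots,2L .
$$

*Proof.* Put $n_0=H$ and $I_0=I\cup\{0\}$. We slide $M$ points, located at $u$, from $u=1/r$ down to $u=0$, and move the other points to compensate. Let $\phi_j$, $j\in I_0$, be the Lagrange basis polynomials of the current nodes $(v_j)_{j\in I_0}$. Starting from $v_0=0$ and $v_j=z_j$ at $u=1/r$, solve
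$$
n_j\frac{dv_j}{du}=-M\phi_j(u),\qquad j\in I_0 .
$$
Lagrange interpolation is exact up to degree $|I|$. Hence, for $1\le\ell\le2L$,
$$
\frac d{du}\Big(Mu^\ell+\sum_{j\in I_0}n_jv_j^\ell\Big)=\ell M\Big(u^{\ell-1}-\sum_{j\in I_0}\phi_j(u)v_j^{\ell-1}\Big)=0 .
$$

It remains to show that the solution reaches $u=0$ within the stated ranges. Consider the box
$$
|v_0|\le3r,\qquad|v_j-z_j|\le B\sqrt j/10\quad(j\in I).
$$
In this box the nodes are distinct, so the vector field is smooth. We also have $v_j\in[0.9z_j,1.1z_j]$ and
$$
\frac{|u-v_0|}{v_j-v_0}\le\frac{4r}{0.8z_j}=\frac{5r}{z_j},\qquad\sum_j\frac{5r}{z_j}<\frac1{100}.
$$
It follows that $\phi_0(u)=\prod_{j\in I}\big(1-\frac{u-v_0}{v_j-v_0}\big)\in[1/2,2]$. For $j\in I$, Lemma C.2 with $s_i=v_i/B$ gives
$$
|\phi_j(u)|\le\frac{5r}{z_j}\prod_{i\in I\setminus\{j\}}\frac{v_i}{|v_i-v_j|}\le\frac{15r}{Bj^3}.
$$
Integrate over an interval of length at most $1/r$. As long as the solution stays in the box,
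$$
0\le v_0\le2r,\qquad|v_j-z_j|\le\frac{15Hr^2}{n_jBj^3}\le0.03\,B\sqrt j .
$$
The solution therefore stays away from the boundary and extends to $u=0$. At that point $v_0\in[r/2,2r]$, by the bounds on $\phi_0$. $\square$

### C.3 Overlapping laws of the moment vector

We describe a law on $[0,\infty)$ by labelled atoms with *intensities*. An atom of intensity $\Lambda$ has probability $\Lambda/n$, and the remaining mass sits at zero. Different labels may have the same location.

Take $\Lambda_0,\dots,\Lambda_G>0$, put $n_j=\lceil\Lambda_j/2\rceil$ for $j\in[G]$, and assume that
$$
n_j\ge\frac H{2B}j^{-7/2},\quad\sum_{j=1}^G\Lambda_jz_j\le15H,\quad\Lambda_0\le\frac H8,\quad G\le\frac M8,\quad n\ge64M^2. \tag{2}
$$
Define the following laws.

- $P$ has intensity $2M$ at $1/r$, and intensity $\Lambda_j$ at $z_j$ for $j\in[G]$.
- For a dense $I$ and an integer $s\in[3M/4,5M/4]$, the law $P_{I,s}$ has intensity $s$ at $1/r$ and $\Lambda_j$ at $z_j$ for $j\in[G]$. It also has intensity $\Lambda_j$ at $v_j$ for $j\in I\cup\{0\}$, where the $v_j$ are given by Lemma C.3 for this $I$.

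Let $\mu$ be the law of the first $2L$ empirical moments of $n$ draws from $P$. Let $\mu'$ be the corresponding law for $P_{I,s}$, averaged uniformly over $(I,s)$.

**Lemma C.4 (Overlap).** *Under (2), the mean of $P$ exceeds that of every $P_{I,s}$ by at least $Hr/(4n)$. There are a probability measure $\nu$ and a number $\beta>0$ such that*
$$
\mu\ge\beta\nu,\qquad\mu'\ge\alpha\beta\nu,\qquad\text{where }\alpha=2^{-G}M^{-2}\Big(\frac{\Lambda_0}{eH}\Big)^H .
$$
*Moreover:*

*(i) $\beta\ge\frac14\prod_{j=1}^G\frac{\min(1,\Lambda_j)}8$;*

*(ii) $\beta\ge\frac14$ if $\Lambda_j\ge128G^2/o_j$ for all $j\in[G]$.*

*Proof.* **Means.** The difference of the means, multiplied by $n$, is at least
$$
\frac{3M}{4r}-1.1\cdot15H-\frac H8\cdot2r=\frac{Hr}2-16.5H\ge\frac{Hr}4 .
$$

**Poisson counts.** Note that (2) implies $\sum_{j=0}^G\Lambda_j\le H$. Replace the counts of the nonzero atoms of $P$ by independent variables $N_*\sim\mathrm{Poi}(2M)$ and $N_j\sim\mathrm{Poi}(\Lambda_j)$. Let $E$ be the event that
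$$
|N_*-2M|\le M/4,\qquad\sum_{j=1}^GN_j\le M,\qquad I(N)=\{j:N_j\ge n_j\}\text{ is dense}.
$$
Set $\beta=\mathbb P(E)/2$. Let $\nu$ be the conditional law, given $E$, of the first $2L$ power sums divided by $n$.

To a count vector $N\in E$, associate $I=I(N)$, $s=N_*-M$ and a count vector $N'$ for $P_{I,s}$. The vector $N'$ is obtained by removing $M$ points from $1/r$, moving $n_j$ points from $z_j$ to $v_j$ for each $j\in I$, and adding $H$ points at $v_0$. The map $N\mapsto(I,s,N')$ is injective. By Lemma C.3, it preserves the power sums.

Divide the Poisson probability of $N'$ under the intensities of $P_{I,s}$ by that of $N$ under the intensities of $P$. The ratio factors as follows.

- The atom $1/r$ contributes at least $\mathbb P(\mathrm{Poi}(s)=s)\ge1/(e\sqrt s)\ge1/M$.
- For $j\in I$, the pair $z_j,v_j$ contributes $e^{-\Lambda_j}\binom{N_j}{n_j}\ge e^{-\Lambda_j}$.
- For $j\notin I$, the atom $z_j$ contributes $1$.
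- The atom $v_0$ contributes $e^{-\Lambda_0}\Lambda_0^H/H!\ge e^{-\Lambda_0}(\Lambda_0/H)^H$.

The pair $(I,s)$ has prior probability at least $2^{-G}/M$. Thus $(I,s,N')$ has at least $\alpha$ times the probability of $N$.

**Return to $n$ draws.** For a total intensity $\Lambda$ and a total count $Q$, the ratio of the multinomial probability to the Poisson probability is
$$
\frac{n!}{(n-Q)!\,n^Q}\Big(1-\frac\Lambda n\Big)^{n-Q}e^\Lambda\ge\Big(1-\frac{Q^2}{2n}\Big)\Big(1-\frac{\Lambda^2}n\Big).
$$
For all the vectors $N$ and $N'$ above, $Q,\Lambda\le4M\le\sqrt n/2$, so the ratio is at least $1/2$. Summing over count vectors gives $\mu\ge\beta\nu$ and $\mu'\ge\alpha\beta\nu$.

**Probability of $E$.** By Chebyshev's inequality, the condition on $N_*$ fails with probability at most $32/M<10^{-3}$.

For (i), the Paley–Zygmund inequality gives $\mathbb P(N_j\ge n_j)\ge\min(1,\Lambda_j)/8$. The Poisson identity
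$$
\mathbb E[N_j\mathbf 1\{N_j\ge n_j\}]=\Lambda_j\mathbb P(N_j\ge n_j)+n_j\mathbb P(N_j=n_j)
$$
shows that, given $I(N)=[G]$, the mean of $\sum_jN_j$ is at most $\sum_j(\Lambda_j+n_j)\le2H+G\le M/4$. Markov's inequality and independence then give $\mathbb P(E)\ge\frac12\mathbb P(I(N)=[G])$, which proves (i).

For (ii), Chebyshev's inequality gives $\mathbb P(N_j<n_j)\le4/\Lambda_j$. Therefore
$$
\mathbb E\sum_{j\in[G]\setminus I(N)}\frac1{o_j}\le\frac1{32G},
$$
and $I(N)$ is dense with probability at least $3/4$. Also $\mathbb P(\sum_jN_j>M)\le H/M<10^{-3}$. Hence $\mathbb P(E)\ge1/2$. $\square$

**Lemma C.5 (Embedding).** *Let $Q_1,\dots,Q_m$ be finitely supported laws on $[0,\infty)$, each with an atom at zero and mean at most one. There is a bandit instance in which $(Y(\pi_1),\dots,Y(\pi_m))$ has law $Q_1\otimes\dots\otimes Q_m$.*

*Proof.* Use one context. The actions are the tuples $a$ in the support of the product law, and $\pi_0$ is that law. The zero tuple has cost $0$, and every other action has cost $-1$. Set $\pi_j(a)=a_j\pi_0(a)$ for $a\ne0$, and put the remaining mass on the zero tuple. Then $Y(\pi_j)=a_j$. $\square$

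## D Proofs of OPE

### D.1 Best polynomial minorant (Proposition 1)

For $p\in\mathcal P_L$, the polynomial $p(\lambda y)/y$ has degree at most $2L-1$. Exactness of the quadrature gives
$$
\frac1n\sum_ip(\lambda Y_i)=\sum_j\frac{\omega_j}{\xi_j}p(\lambda\xi_j)\le\lambda\hat V_L^\lambda .
$$
Suppose there are $d\le L$ nodes. Let $p$ be the Hermite interpolant of $\ln(1+y)$ of degree at most $2d$, with a simple node at $0$ and double nodes at the $\lambda\xi_j$. For each $y\ge0$ there is $\zeta\ge0$ such that
$$
\ln(1+y)-p(y)=\frac{y\prod_j(y-\lambda\xi_j)^2}{(2d+1)(1+\zeta)^{2d+1}}\ge0 .
$$
Thus $p\in\mathcal P_L$, and it attains equality. The inequalities between estimators follow from the formula. If $L\ge n$, the measure $\frac1n\sum_iY_i\delta_{Y_i}$ is its own quadrature. $\square$

### D.2 Risk bound (Corollary 2)

We use the following consequence of [15, Theorem 3.3]. For independent nonnegative $E_1,\dots,E_n$ with means at most one,
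$$
\mathbb P\Big(\sup_{\theta\in[0,1]}\prod_i(1-\theta+\theta E_i)\ge1/\delta\Big)\le\delta .
$$
The case $V=0$ is trivial. Otherwise take $E_i=Y_i/V$ and $\theta=\lambda V/(1+\lambda V)$, so that the factors equal $(1+\lambda Y_i)/(1+\lambda V)$. With probability at least $1-\delta$, for all $\lambda>0$,
$$
\hat V^\lambda-\frac{\ln(1/\delta)}{\lambda n}\le\frac1\lambda\ln(1+\lambda V)\le V. \tag{3}
$$
Use $\hat V_L^\lambda\le\hat V^\lambda$ in the first inequality, change signs, and apply the increasing map $\psi_\lambda$. This gives the bound. The version with $h$ is valid because $|h_i|\le Y_i$.

Finally, $\ln(1+y)-\tau_L(y)=\int_0^y\frac{u^{2L}}{1+u}\,du\ge0$, so $\tau_L\in\mathcal P_L$. Proposition 1 gives the comparison with $U_L^{\lambda,h}$. $\square$

### D.3 Lower deviations (Proposition 3)

Put $y_i=\lambda Y_i$, so that $\mathbb E[y^2/(1+y)]=\lambda^2\mathcal S_\lambda$. Use the notation of Lemma C.1. Since $y^2/(1+y)\ge y/2$ for $y\ge1$,
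$$
\mathbb P(y>bD^2)\le\frac{2\lambda^2\mathcal S_\lambda}{bD^2}.
$$
Both $D$ and $J+1$ are at least $L/2$. The probability that more than $J$ of the $y_i$ exceed $bD^2$ is therefore at most
$$
\Big(\frac{2en\lambda^2\mathcal S_\lambda}{bD^2(J+1)}\Big)^{J+1}\le\Big(\frac{16e\,n\lambda^2\mathcal S_\lambda}{bL^3}\Big)^{J+1}\le\eta .
$$
Outside this event, Lemma C.1 and Proposition 1 give $\lambda n\hat V_L^\lambda\ge\sum_ig(y_i)$. The function $g$ does not depend on the sample.

Let $\Delta(y)=y-g(y)=\min(4y^2,\,y+b^2/2)$. We claim that
$$
\Delta(y)\le\frac{6by^2}{1+y},\qquad g(y)^2\le\frac{b^2}2\Delta(y).
$$
For the first inequality, use $4(1+y)\le6b$ when $y\le b/2$. When $y>b/2$, use $\Delta\le2by$ and $y/(1+y)\ge1/3$. For the second, if $y\le1/2$ then $g=y-4y^2$ and $g^2\le y^2=\Delta/4$. If $y>1/2$, then $g<0$ and $|g|\le\min(b^2/2,\Delta)$.

We have $-g/b^2\le1/2$, and $e^s\le1+s+0.6s^2$ for $s\le1/2$. Hence
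$$
\mathbb E\,e^{-g(y)/b^2}\le1+\frac{-\lambda V+1.3\,\mathbb E\Delta(y)}{b^2}\le\exp\Big(\frac{-\lambda V+8b\lambda^2\mathcal S_\lambda}{b^2}\Big).
$$
By Chernoff's inequality, with probability at least $1-\eta$,
$$
\sum_ig(y_i)\ge n\lambda V-8bn\lambda^2\mathcal S_\lambda-b^2\ln(1/\eta).
$$
A union bound completes the proof. $\square$

### D.4 Sub-Gaussianity (Proposition 4)

**(a)** Here $n\lambda^2\mathcal S_\lambda\le\ln(3/\delta)$. Apply Proposition 3 with $b=1$ and $\eta=\delta/3$ for the lower deviation. Apply (3) at level $\delta/3$ for the upper deviation.

**(b)** Use Lemma C.4 with
$$
H=1,\qquad\Lambda_0=r^{-2},\qquad\Lambda_j=\frac1{Gz_j^2}\quad(j\in[G]).
$$
Then $n_j=1$ and $G\le r$, and (2) holds. The second moment of $P$ is $3/n$. That of $P_{I,s}$ is at most $(5/4+1+1.21+4)/n\le8/n$.

Multiply all atoms by $\sigma\sqrt{n/8}$. The second moments are now at most $\sigma^2$, and the means are at most $r\sigma/\sqrt n\le1$. Lemma C.5 realizes each of these laws as an instance. The mean of $P$ exceeds the others by at least $2w$, where
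$$
w=\frac{r\sigma}{8\sqrt{8n}}>\frac{r\sigma}{24\sqrt n}.
$$

Compare $\hat V$ with the mean of $P$ minus $w$. Under $\nu$, it falls on one side of this threshold with probability at least $1/2$. If it falls at or below the threshold, its error under $P$ is at least $w$ with probability at least $\beta/2$. Otherwise, its error under some $P_{I,s}$ is at least $w$ with probability at least $\alpha\beta/2$.

Finally, $z_j\le4000r^4\le r^6$, so $\Lambda_j\ge r^{-13}$. By Lemma C.4(i),
$$
\frac{\alpha\beta}2\ge\frac{(16r^{13})^{-G}\,r^{-6}}{8e}\ge r^{-14G-7}\ge r^{-63L}.\qquad\square
$$

## E Proofs of OPS

### E.1 Suboptimality bound (Proposition 5)

Set
$$
b^2=\max\Big\{1,\ \frac{44k(3/\delta)^{2/L}}{L^3}\Big\},\qquad\lambda=\frac{\lambda_\varepsilon}b .
$$
By monotonicity, $\lambda\mathcal S_\lambda(\pi_*)\le\varepsilon$, and so $n\lambda^2\mathcal S_\lambda(\pi_*)\le k/b$. Proposition 3 thus applies to $\pi_*$ with $\eta=\delta/3$. Also apply (3) to each policy at level $\delta/(3m)$. With probability at least $1-\delta$, all these conclusions hold together.

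On that event, $V(\hat\pi_L)$ is at least the selection score of $\hat\pi_L$, which is at least the score of $\pi_*$. Therefore
$$
V(\pi_*)-V(\hat\pi_L)\le8b\varepsilon+\frac{b^2\ln(3/\delta)+\ln(3m/\delta)}{\lambda n}\le b\varepsilon\Big(9.5+1.5\,\frac{b^2t}k\Big),
$$
where we used $1/(\lambda n)=b\varepsilon/k$ and $\ln3\le t/2$.

If $b=1$, this is at most $11\varepsilon$. If $b>1$, then
$$
b\le20\sqrt{k/L^3}\,e^{t/L},\qquad\frac{b^2t}k\le396\,\frac tL\,e^{2t/L}\le396\,e^{3t/L},
$$
which gives the stated bound. $\square$

### E.2 Lower bound (Proposition 6)

Throughout, $c_0$ is a sufficiently small universal constant and $C_0$ a sufficiently large one.

**Parameters.** We first note that $L\le c_0k$. If $c_0t>L$, this follows from $t\le k$. Otherwise $1\le\rho\le ec_0\sqrt{k/L^3}$, so $L\le L^3\le e^2c_0^2k\le c_0k$. In particular, $k\ge1/c_0$ is large. We also have $\ln\rho\le\frac12\ln k+c_0k$.

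Apply Lemma C.4 with
$$
H=\lfloor k/100\rfloor,\quad r=\lceil1000\rho\rceil,\quad\Lambda_0=\frac H8,\quad\Lambda_j=\frac HB\Big(j^{-7/2}+\frac1{Go_j}\Big).
$$
Here $\sum_j\Lambda_jz_j\le H(4\sum_jj^{-3/2}+1)\le15H$ and $G\le4c_0k\le H\le M/8$. Moreover, $n\ge C_0k^2\rho^4\ge64M^2$. The remaining conditions of (2) are immediate.

**Instances.** Multiply all atoms by $1/\lambda_\varepsilon=n\varepsilon/k$. Draw $j_*$ uniformly from $[m]$ and give policy $j_*$ the law $P$. Give each other policy the law $P_{I,s}$, with its own independent uniform pair $(I,s)$. All means are at most $(2r+15)H\varepsilon/k\le1$, so Lemma C.5 provides an instance.

Every policy other than $j_*$ has suboptimality at least $Hr\varepsilon/(4k)>\rho\varepsilon$, since $H\ge k/200$. The instance is $\varepsilon$-covered, because $y^2/(1+y)\le\min(y,y^2)$ gives
$$
n\lambda_\varepsilon^2\mathcal S_{\lambda_\varepsilon}(\pi_{j_*})\le\frac{2M}{r^2}+\sum_j\Lambda_jz_j\le17H\le k .
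$$

**Size of the overlap.** Let $\gamma=H/(BG^3)$, so that $\Lambda_j\ge\gamma G^2/o_j\ge\gamma/4$. For a universal $c_1>0$ that does not depend on $c_0$,
$$
\gamma\ge\frac{c_1k}{\rho^2L^3}\ge\frac{c_1}{c_0^2}\,e^{-2c_0t/L}\ge1000\,e^{-2c_0t/L}.
$$
If $c_0t\le L$, then $\gamma\ge128$, and Lemma C.4(ii) gives $\beta\ge1/4$. If $c_0t>L$, then Lemma C.4(i) gives $\beta\ge\frac14e^{-8c_0t}8^{-4L}$. In both cases,
$$
\beta\ge\tfrac14e^{-17c_0t}.
$$
Furthermore,
$$
\ln(1/\alpha)=G\ln2+2\ln(Hr^2)+H\ln(8e)\le(0.04+7c_0)k+4\ln k+31 .
$$
Since $t\le k$ and $k\ge1/c_0$, we obtain $\alpha\beta\ge e^{-k/4}$.

**Confusion.** Given $j_*$, the $m$ moment vectors are independent. Up to the common rescaling, vector $j_*$ has law $\mu$ and the others have law $\mu'$. Write $\mu$ as a mixture that gives weight $\beta$ to $\nu$, and $\mu'$ as a mixture that gives weight $\alpha\beta$ to $\nu$. Let $W$ be the set of indices whose vector is drawn from the component $\nu$.

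Condition on $W$ and on the event $j_*\in W$. Then $j_*$ is uniform on $W$ and independent of the moment vectors. If $|W|\ge2$, any strategy of order $L$ misses $j_*$ with conditional probability at least $1/2$. Its overall error probability is therefore at least
$$
\frac\beta2\big(1-(1-\alpha\beta)^{m-1}\big)\ge\frac\beta4\min\{1,(m-1)\alpha\beta\}\ge\frac{e^{-17c_0t}}{16}\min\Big\{1,\ \frac\delta2e^{3k/4}\Big\},
$$
where we used $m-1\ge m/2=\delta e^k/2$.

This quantity exceeds $\delta$. For the first term of the minimum, $\delta^{1-17c_0}<1/16$ because $\delta\le1/20$. For the second, $e^{(3/4-17c_0)k}>32$ because $k$ is large. The error probability is an average over instances, so it exceeds $\delta$ on at least one of them. $\square$

### E.3 Cube-root law (Corollary 7)

The two-sided bound follows from Propositions 5 and 6. For fixed $\delta$, the factors $\delta^{-c_0/L}$ and $\delta^{-4/L}$ lie between positive constants, which gives the second statement.

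For the last statement, put $x=L/k^{1/3}$ and $u=t/k^{1/3}$. By Proposition 5, $\rho_L\le11$ whenever $x^3\ge396\,e^{2u/x}$. This holds if
$$
x\ln(x/8)\ge2u/3 .
$$
Conversely, $\rho_L\le A$ implies $c_0x^{-3/2}e^{c_0u/x}\le A$, that is,
$$
x\ln\big((A/c_0)^{2/3}x\big)\ge2c_0u/3 .
$$
The solution $x\ge1$ of $x\ln x=u$ has order $1+u/\ln(e+u)$, uniformly in $u>0$. Rescaling $x$ and $u$ by constants preserves this order, so both thresholds have it. Multiplying by $k^{1/3}$ gives (1). $\square$
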